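# On the Uniqueness of Minimum Model Semantics for Higher-order Logic Programming with Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charalambidis, Ésik and Rondogiannis proved that every higher-order logic program with negation has a minimum model. Their construction rests on three choices: an infinite chain of truth values, domains of $\alpha$-monotonic functions, and a lexicographic ordering of interpretations. We ask whether other choices can give better answers. We allow any complete lattice with an antitone negation, any extensional domains closed under pointwise joins and meets, and any antisymmetric, program-independent comparison of interpretations. We require that every program, including programs that name elements of the domains, has a minimum model which is supported.

We prove that, on programs of any order whose quantifiers range over individuals, every such semantics answers closed queries by a fixed homomorphic image of the infinite-valued answer (taken with sufficiently many levels). If the truth values form a chain, this extends to quantifiers over first-order relations, and on arbitrary programs no two such semantics give opposite answers. Two examples show that both restrictions on quantifiers are sharp. We also derive a limit on resolving Wadge's paradox by higher-order equality.

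## 1 Introduction

In extensional higher-order logic programming (Wadge 1991), predicates can take relations as arguments. Charalambidis, Ésik and Rondogiannis (2014), henceforth CER, added negation to this paradigm while keeping the central property of Horn programs: there is one ordering of interpretations, fixed in advance, under which every program has a least model.

The price is that some queries remain undecided. Consider the following program, adapted from Rondogiannis and Symeonidou (2017):

```
s(Q):-Q(s(Q)).
id(R):-R.
nn(R):-not(not R).
```

In the minimum model `s(id)` is false and `s(nn)` is undefined, although `id` and `nn` agree on *true*, *false* and *undefined*. Likewise, CER resolve a paradox of Wadge by leaving its critical atom undefined.

One may suspect that these answers are artifacts of the design. CER use a particular chain of truth values, admit only particular functions as denotations, and compare interpretations in a particular way. We let all three ingredients vary, within the class of *minimum model semantics* of Definition 3. Its requirements are that the domains are closed under pointwise joins and meets, and that every program with parameters from the domains has a supported minimum model. Our contributions are the following:

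- Every minimum model semantics is a homomorphic image of the CER semantics on closed queries to *definitional* programs, those whose quantifiers range over individuals (Theorem 1). The order of the predicates is unrestricted. Over chains, quantifiers over first-order relations may be added. On these programs, no redesign decides a query that CER leave undefined.
- Both restrictions are sharp (Examples 1 and 2). Beyond them, two semantics over chains can differ, but one never makes true what the other makes false (Theorem 2).
- The CER treatment of Wadge's paradox can leave a stated fact undefined. Over chains, an equality predicate that avoids this must identify a true predicate with its own negation (Theorem 3).

Earlier work has established the *existence* of minimum models (Rondogiannis and Wadge 2005; Lüdecke 2011; Ésik and Rondogiannis 2015; CER). The closest comparison result that we know is the equivalence of two specific semantics for negation-free definitional programs (Charalambidis et al. 2017). Later treatments of higher-order negation use finitely many truth values and select models by other means (Charalambidis et al. 2018, 2026; Bogaerts et al. 2024). We know of no published result that compares the CER semantics with arbitrary logics and domains.

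Section 2 explains the argument informally, and Sections 3 to 7 develop it. Proofs are given in the appendices.

## 2 An Intuitive Overview of the Argument

Suppose that the minimum model of each of two programs is a model of the other program. Each is then preferred to the other, so they coincide. This form of cumulativity (Dix 1995) is all that we use about the ordering.

For instance, suppose that negation exchanges two truth values $a\le b$. The programs

$$\{\mathsf p\leftarrow a,\ \ \mathsf q\leftarrow{\sim}\mathsf p\}\qquad\text{and}\qquad\{\mathsf q\leftarrow a,\ \ \mathsf p\leftarrow{\sim}\mathsf q\}$$

have the meanings $(a,b)$ and $(b,a)$, and each accepts the meaning of the other. Hence $a=b$. Iterated negation must therefore squeeze *false* and *true* towards a single value, and the iterates form an image of the infinite-valued chain. A similar argument shows that the minimum model is an alternating fixed point in the lattice of interpretations.

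The main difficulty is that this lattice depends on the domains. They may contain functions that no program defines, and they may also be too small. Consider

$$\mathsf p\leftarrow\mathsf{true},\qquad \mathsf q\leftarrow{\sim}\mathsf p\vee\mathsf q .$$

The pairs of truth values that do not consist of one true and one false value are closed under all connectives and under the operator of this program. Yet they exclude its intended model. A higher-order domain can tie together the values of a predicate at two arguments in just this way.

We must therefore show that all admissible domains have room for the intended answers. To do so, we unfold an expression of order $n$, with its arguments left as unknowns, into an infinite system of equations of order at most $n-1$. By induction the domains accommodate this system, and its alternating fixed point supplies the required element of order $n$.

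## 3 Alternating Fixed Points

This section adapts the alternating fixed point of Van Gelder (1993) and the approximation theory of Denecker, Marek and Truszczyński (2004).

Let $K$ be a complete lattice. An *approximator* is a map $A:K\times K\to K$ that is monotone in its first argument and antitone in its second. Put

$$S_A(y)=\operatorname{lfp}A(\cdot,y),\qquad L_A=\operatorname{lfp}(S_A\circ S_A),\qquad U_A=S_A(L_A).$$

The map $S_A$ is antitone and exchanges $L_A$ and $U_A$. Consequently

$$L_A\le U_A,\qquad A(L_A,U_A)=L_A,\qquad A(U_A,L_A)=U_A. \tag{1}$$

For an arbitrary operator $O:K\to K$ define

$$A_O(x,y)=\bigvee_{u\in K}\ \bigwedge_{v\in K}O\big((u\wedge x)\vee(v\wedge y)\big).$$

The first lemma says that this formula extends the *ultimate approximation* of Denecker et al. to all pairs. We write $S_O,L_O,U_O$ for the objects associated with $A_O$.

**Lemma 1.** $A_O$ is an approximator. If $x\le y$, then $A_O(x,y)=\bigwedge O([x,y])$ and $A_O(y,x)=\bigvee O([x,y])$.

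In the next lemma, families of maps act componentwise. Throughout, "arbitrary" joins and meets include the empty ones.

**Lemma 2 (Closure).** Let $\mathcal C$ be a subset of a product $\prod_jK_j$ of complete lattices, closed under arbitrary joins.

1. If $\mathcal C$ is closed under a family $(A_j)$ of approximators, then it is closed under $(S_{A_j})$ and contains $(L_{A_j})$ and $(U_{A_j})$.
2. If $\mathcal C$ is closed under arbitrary meets and under a family $(O_j)$ of operators, and projects onto every $K_j$, then it is closed under $(A_{O_j})$.

The last lemma is a form of the well-founded inductions of Denecker and Vennekens (2007).

**Lemma 3 (Enclosure).** Let $J_\zeta=[a_\zeta,b_\zeta]$, for ordinals $\zeta\le\xi$, be nonempty intervals of $K$ such that

$$\bigvee O(J_\zeta)\le b_\zeta\qquad\text{and}\qquad a_\zeta\le\bigvee_{\eta<\zeta}\bigwedge O(J_\eta).$$

Then $[L_O,U_O]\subseteq J_\xi$.

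## 4 The Language $\mathcal H$ and Its Frames

We use the language $\mathcal H$ of CER. Its argument types and predicate types are

$$\rho::=\iota\mid\pi,\qquad \pi::=o\mid\rho\to\pi .$$

The type $\iota$ has *order* $0$. The order of $\rho_1\to\dots\to\rho_k\to o$ is the least positive integer exceeding the orders of all $\rho_i$. Thus the types of order $1$ are $o$ and the types of first-order relations.

Expressions are built from variables, predicate constants, individual terms, $\mathsf{true}$, $\mathsf{false}$ and equations $E_1\approx E_2$ between individual terms. The constructors are application, $\lambda$-abstraction with a body of predicate type, $\wedge$ and $\vee$ at every predicate type, and $\sim$ and $\exists_\rho$ on expressions of type $o$.

A *program* over a finite set $\Sigma$ of predicate constants is a finite set of clauses $\mathsf p\leftarrow E$, with $E$ closed and of the type of $\mathsf p$. We write $E_{\mathsf p}$ for the disjunction of the bodies for $\mathsf p$, or $\lambda\bar X.\mathsf{false}$ if there are none. A *query* is a closed expression of type $o$ over $\Sigma$. A program or query is *definitional* if all its existential quantifiers are $\exists_\iota$.

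We fix the individual constants and function symbols, and hence a nonempty Herbrand universe $\mathbb U$.

**Definition 1.** A *logic* is a complete lattice $W$ with an antitone map ${\sim}:W\to W$.

Expressions are evaluated as in CER. The constants $\mathsf{false}$ and $\mathsf{true}$ denote $\bot$ and $\top$, and equations take one of these two values. Conjunction and disjunction are pointwise meet and join. An existential quantifier is a join over the domain of its variable.

**Definition 2.** A *frame* over $W$ consists of $D_\iota=\mathbb U$, $D_o=W$, and sets $D_{\rho\to\pi}$ of functions from $D_\rho$ to $D_\pi$, such that:

1. each $D_\pi$ is closed under arbitrary pointwise joins and meets;
2. whenever a state $s$ and an interpretation $I$ take their values in the frame, so does $[\![E]\!]_s(I)$ for every expression $E$.

A *parameter* is a name $\underline d$ that always denotes a fixed element $d\in D_\pi$. Individuals serve as their own names. Programs and queries contain no parameters unless we say so.

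Every function $r:\mathbb U^k\to W$ belongs to the frame, since it is the join over $\bar c\in\mathbb U^k$ of the values of $\lambda\bar X.(\bar X\approx\bar c)\wedge\underline{r(\bar c)}$. Frames over $W$ can thus differ only from order $2$ on.

Call a map $D_{\rho_1}\times\dots\times D_{\rho_k}\to\prod_iD_{\pi_i}$ *internal* if each of its components, curried, belongs to the frame. Internal maps include the constant maps and are closed under arbitrary joins and meets.

The interpretations of $\Sigma$ form the complete lattice $\mathcal I_\Sigma=\prod_{(\mathsf p:\pi)\in\Sigma}D_\pi$. Put $T_P(I)(\mathsf p)=[\![E_{\mathsf p}]\!](I)$. An interpretation $I$ is a *model* of $P$ if $T_P(I)\le I$, and it is *supported* if $T_P(I)=I$. The operators $T_P$ of programs with parameters are exactly the internal operators on $\mathcal I_\Sigma$.

## 5 Minimum Model Semantics in General

**Definition 3.** A *minimum model semantics* over $W$ is a frame over $W$ together with an antisymmetric relation $\preceq$ on each $\mathcal I_\Sigma$, such that every program $P$ with parameters has a supported model $M_P$ with $M_P\preceq N$ for all models $N$ of $P$.

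We do not assume that $\preceq$ is transitive or related to $\le$. Supportedness cannot simply be omitted, since then any well-ordering of $\mathcal I_\Sigma$ would qualify.

We recall the CER instance. For a limit ordinal $\kappa$, let $V$ be the chain

$$F_0<F_1<\dots<F_\alpha<\dots<0<\dots<T_\alpha<\dots<T_1<T_0\qquad(\alpha<\kappa),$$

with ${\sim}F_\alpha=T_{\alpha+1}$, ${\sim}T_\alpha=F_{\alpha+1}$ and ${\sim}0=0$. Put $x\sqsubseteq_\alpha y$ in each of the following cases:

- $x=y$;
- $x,y\in[F_{\alpha+1},T_{\alpha+1}]$;
- $x,y\in[F_\alpha,T_\alpha]$, and $x=F_\alpha$ or $y=T_\alpha$.

This preorder extends pointwise to tuples and functions. Its symmetric part is $=_\alpha$, and $x\equiv_\alpha y$ means that $x=_\beta y$ for all $\beta<\alpha$. We write $x\sqsubseteq y$ if $x=y$, or if $x\sqsubseteq_\alpha y$ and $x\neq_\alpha y$ for some $\alpha$. The following facts are immediate from the definition.

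- **(V1)** The relation $\sqsubseteq_\alpha$ is closed under arbitrary joins and meets, and implies $\equiv_\alpha$. If $x=_\alpha y$ for all $\alpha$, then $x=y$.
- **(V2)** If $x\equiv_\alpha y$, and $x\le y$ or $x\sqsubseteq y$, then $x\sqsubseteq_\alpha y$.
- **(V3)** If $x\equiv_\alpha y$, then ${\sim}x=_\alpha{\sim}y$.

A function is *$\alpha$-monotonic* if it preserves $\sqsubseteq_\alpha$. The CER frame has all functions at types $\iota\to\pi$, and the functions that are $\alpha$-monotonic for all $\alpha$ at types $\pi\to\pi'$. It is a frame by (V1) and an induction on expressions (CER, Lemma 3). The same construction works over $V$ or $V\times V$ with any antitone negation that is $\alpha$-monotonic for all $\alpha$.

The first half of the next proposition is a mild extension of the CER theorem. The second half shows that, for their ordering, their restriction on functions is necessary.

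**Proposition 4.** Consider a frame over $V$ or $V\times V$, with any antitone negation. If all elements of all $D_{\pi\to\pi'}$ are $\alpha$-monotonic for every $\alpha$, then the frame with $\sqsubseteq$ is a minimum model semantics. Over $V$ with its standard negation, the converse holds.

In particular, the CER semantics satisfies Definition 3. We denote its minimum model by $M_P^V$.

The next three lemmas hold in every minimum model semantics.

**Lemma 5.** If $g$ is an internal operator on $\mathcal I_\Sigma$, and $a\le b$, $g(a)=b$ and $g(b)=a$, then $a=b$.

**Lemma 6.** $M_P=L_{T_P}=U_{T_P}$ for every program $P$ with parameters.

**Lemma 7.** For every sufficiently large limit ordinal $\kappa$, there is a map $h:V\to W$ that preserves negation and arbitrary joins and meets. The value $z=h(0)$ is the only fixed point of $\sim$ in $W$.

When $W$ is a chain, we call a value *true*, *false* or *undefined* according as it is above, below or equal to $z$.

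## 6 The Uniqueness Theorem

We compare different frames through a ground instantiation, in the manner of Bezem (1999) and of Rondogiannis and Symeonidou (2018).

Fix a program $P$ whose quantified variables have order at most $1$. Call an expression over $\Sigma$ *simple* if its parameters and quantified variables have order at most $1$. Its free and $\lambda$-bound variables are unrestricted. We identify $\beta$-convertible expressions and inspect them in normal form.

An expression is *compound* if it has one of the forms in the following table. A compound expression of type $o$ is a *node*, and it has an operation and a family of children.

| Form | Children | Operation |
|---|---|---|
| $\mathsf p\,\bar E$ | $E_{\mathsf p}\,\bar E$ | identity |
| $(E'\wedge E'')\,\bar E$ | $E'\bar E,\ E''\bar E$ | meet |
| $(E'\vee E'')\,\bar E$ | $E'\bar E,\ E''\bar E$ | join |
| $\exists_\rho X\,E$ | $E[\underline d/X]$ for $d\in D_\rho$ | join |
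| ${\sim}E$ | $E$ | $\sim$ |

Let $G$ be the set of closed simple expressions of type $o$. Its members other than nodes are the *leaves*: $\mathsf{true}$, $\mathsf{false}$, equations, and parameters applied to individuals. The value of a leaf does not depend on an interpretation.

Define an approximator $B$ on $W^G$ as follows. At a leaf, $B(x,y)$ is the value of the leaf. At a node ${\sim}E$, it is ${\sim}y(E)$. At any other node, it is the operation of the node applied to the $x$-values of the children. Since the domains of order $1$ are full, $B$ depends on the logic but not on the frame.

The following lemma is the main step. It does not assume that minimum models exist.

**Lemma 8 (Independence of the Frame).** Let all quantified variables of $P$ have order at most $1$. In every frame, for all $I\in[L_{T_P},U_{T_P}]$ and $E\in G$,

$$L_B(E)\le[\![E]\!](I)\le U_B(E).$$

**Theorem 1 (Uniqueness Theorem).** Consider a minimum model semantics over $W$, and let $\kappa$ and $h$ be as in Lemma 7. Let $P$ be a program and $E$ a query, both without parameters. Assume that either

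1. $P$ and $E$ are definitional, or
2. $W$ is a chain and all quantified variables of $P$ and $E$ have order at most $1$.

Then $[\![E]\!](M_P)=h\big([\![E]\!](M_P^V)\big)$.

In particular, such a query with CER value $0$ receives the value $z$, which equals its own negation.

**Theorem 2 (Consistency Theorem).** Consider two minimum model semantics over chains, and any program and query of $\mathcal H$ without parameters. The query is not true in one semantics and false in the other.

Both cases of Theorem 1 are sharp. The semantics in the next two examples use the $\alpha$-monotonic functions and $\sqsubseteq$, so they satisfy Definition 3 by Proposition 4.

**Example 1.** Without linearity, a quantifier of order $1$ breaks uniqueness. Let $W=V\times V$ and ${\sim}(x,y)=({\sim}y,{\sim}x)$, so that $z=(0,0)$. The query

$$\exists_oX\,(X\wedge{\sim}X)$$

has CER value $0$ for every limit $\kappa$. Over $W$, the witnesses $(T_0,F_0)$ and $(F_0,T_0)$ give $(T_1,F_0)$ and $(F_0,T_1)$. The value is therefore at least $(T_1,T_1)>z$.

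**Example 2.** Over chains, a quantifier of order $2$ breaks uniqueness. Consider the query

$$\exists_oX\ \exists_{o\to o}Q\ \big(Q(X\vee{\sim}\mathsf{false})\ \wedge\ {\sim}Q(\mathsf{true})\ \wedge\ {\sim}Q({\sim}\mathsf{false})\big).$$

In the CER semantics the first argument of $Q$ is $T_0$ or $T_1$. The body then contains a value and its negation, so it is at most $0$. A constant $Q$ attains $0$, so the query has value $0$ for every limit $\kappa$.

Now keep $V$, the domains and the ordering, but interpret negation by the third iterate of the standard one. Then ${\sim}\mathsf{false}$ denotes $T_3$. Let $X=T_1$, and let $Q$ send $T_1$ to $T_2$ and everything else to $F_2$. This $Q$ is $\alpha$-monotonic: for $\alpha\le1$ we have $T_2=_\alpha F_2$, and for $\alpha\ge2$ the value $T_1$ is related only to itself. The body has value $T_5$, so the query is true.

We return to the program of the introduction.

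**Corollary 1.** In every minimum model semantics, `s(id)` has value $\bot$ and `s(nn)` has value $z$.

Any map from $W$ to the three truth values that sends $\bot$ to *false* and commutes with negation therefore separates these atoms. An extensional three-valued semantics, such as that of Charalambidis et al. (2018), gives them the same value. Those authors observed this obstruction for the CER construction. The corollary shows that it applies to every minimum model semantics.

## 7 Wadge's Paradox Revisited

CER read a fact `phi(p)` with a predicate constant in its head as `phi(R):-equal(R,p)`, where `equal` is mutual inclusion. They apply this reading to Wadge's program:

```
p(a).   q(a).   phi(p).   q(b):-phi(q).
```

The atom `q(b)` receives the value $0$. The translated program is definitional, so by Theorem 1 every minimum model semantics gives this atom the value $z$.

Now add two clauses:

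```
r(X):-q(b).   psi(r).
```

The predicate `r` has value $z$ everywhere. Hence `equal(r,r)` has value $z$, and so does the stated fact `psi(r)`. One might hope to translate this fact using a better equality. Write $\hat w$ for the constant predicate of type $\pi$ with value $w$.

**Theorem 3.** In a minimum model semantics over a chain, let $e\in D_{\pi\to\pi\to o}$. If $w=e\,\hat z\,\hat z$ is true, then $e\,\hat w\,\widehat{{\sim}w}$ is true.

Thus an equality that makes `psi(r)` true, whether definable or built in, also declares an everywhere true predicate equal to its own negation.

## 8 Future Work

Our proofs use programs with parameters and domains closed under infinite meets. We do not know how much of Theorem 1 survives without these assumptions. Dropping the second would bring domains of continuous functions within reach. It would also be interesting to characterize the queries with quantifiers of order $2$ that some minimum model semantics decides.

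## References

Appel, A. W. and McAllester, D. 2001. An indexed model of recursive types for foundational proof-carrying code. *ACM TOPLAS* 23.

Bezem, M. 1999. Extensionality of simply typed logic programs. In *ICLP*.

Bogaerts, B., Charalambidis, A., Chatziagapis, G., Kostopoulos, B., Pollaci, S. and Rondogiannis, P. 2024. The stable model semantics for higher-order logic programming. arXiv:2408.10563.

Charalambidis, A., Chatziagapis, G., Kostopoulos, B. and Rondogiannis, P. 2026. Equilibrium semantics and strong equivalence for higher-order logic programs. arXiv:2606.02387.

Charalambidis, A., Ésik, Z. and Rondogiannis, P. 2014. Minimum model semantics for extensional higher-order logic programming with negation. *TPLP* 14. arXiv:1405.3792.

Charalambidis, A., Rondogiannis, P. and Symeonidou, I. 2017. Equivalence of two fixed-point semantics for definitional higher-order logic programs. *TCS* 668. arXiv:1509.03013.

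Charalambidis, A., Rondogiannis, P. and Symeonidou, I. 2018. Approximation fixpoint theory and the well-founded semantics of higher-order logic programs. *TPLP* 18. arXiv:1804.08335.

Denecker, M., Marek, V. W. and Truszczyński, M. 2004. Ultimate approximation and its application in nonmonotonic knowledge representation systems. *Information and Computation* 192.

Denecker, M. and Vennekens, J. 2007. Well-founded semantics and the algebraic theory of non-monotone inductive definitions. In *LPNMR*.

Dix, J. 1995. A classification theory of semantics of normal logic programs: I. Strong properties. *Fundamenta Informaticae* 22.

Ésik, Z. and Rondogiannis, P. 2015. A fixed point theorem for non-monotonic functions. *TCS* 574.

Lüdecke, R. 2011. Every formula-based logic program has a least infinite-valued model. arXiv:1108.6274.

Plotkin, G. D. 1980. Lambda-definability in the full type hierarchy. In *To H. B. Curry*. Academic Press.

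Rondogiannis, P. and Symeonidou, I. 2017. The intricacies of 3-valued extensional semantics for higher-order logic programs. arXiv:1707.04704.

Rondogiannis, P. and Symeonidou, I. 2018. Extensional semantics for higher-order logic programs with negation. *LMCS* 14. arXiv:1701.08622.

Rondogiannis, P. and Wadge, W. W. 2005. Minimum model semantics for logic programs with negation-as-failure. *ACM TOCL* 6.

Van Gelder, A. 1993. The alternating fixpoint of logic programs with negation. *JCSS* 47.

Wadge, W. W. 1991. Higher-order Horn logic programming. In *ISLP*.

## Appendix A. Proofs of Lemmas 1, 2 and 3

**Proof of Lemma 1.** We have $A_O(x,y)=\bigvee_{u\le x}\bigwedge_{v\le y}O(u\vee v)$, which is monotone in $x$ and antitone in $y$.

Let $x\le y$. The inner meet is $\bigwedge O([u,y])$, and it is largest at $u=x$. For $A_O(y,x)=\bigvee_{u\le y}\bigwedge_{v\le x}O(u\vee v)$, taking $v=x$ gives the upper bound $\bigvee O([x,y])$. Restricting $u$ to $[x,y]$ gives the same lower bound. ∎

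**Proof of Lemma 2.** The least fixed point of a monotone map is reached from the empty join by applying the map and taking joins at limit stages. In a product this happens componentwise. For $y\in\mathcal C$, the iteration of $(A_j(\cdot,y_j))_j$ stays in $\mathcal C$. So $\mathcal C$ is closed under $(S_{A_j})$, and iterating the square of this map proves part 1.

For part 2, let $u$ and $v$ range over $\mathcal C$ in the definition of $A_O$. As $\mathcal C$ projects onto each factor, no component changes. ∎

**Proof of Lemma 3.** Write $L,U$ for $L_O,U_O$. Suppose that $[L,U]\subseteq J_\eta$ for all $\eta<\zeta$. By Lemma 1 and (1),

$$\bigwedge O(J_\eta)\le\bigwedge O([L,U])=L\qquad(\eta<\zeta),$$

so $a_\zeta\le L$. Then $A_O(b_\zeta,L)\le A_O(b_\zeta,a_\zeta)=\bigvee O(J_\zeta)\le b_\zeta$, where we use $a_\zeta\le b_\zeta$. Hence $U=S_O(L)\le b_\zeta$. ∎

## Appendix B. Proofs of Proposition 4 and Lemmas 5, 6 and 7

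**Proof of Proposition 4.** Let $P$ be a program with parameters, and write $S,L,U$ for the objects associated with $T_P$. Being internal, $T_P$ is $\alpha$-monotonic in each argument, and hence jointly. By (V1) and Lemma 2, applied to the relation $\sqsubseteq_\alpha$, the map $S$ is $\alpha$-monotonic. We claim that

$$x\equiv_\alpha y\quad\text{implies}\quad S(x)=_\alpha S(y). \tag{2}$$

Let $m=x\wedge y$. By (V1) and (V2), $m\sqsubseteq_\alpha x$, so $S(m)\sqsubseteq_\alpha S(x)$. Since $S(x)\le S(m)$, (V2) gives $S(x)=_\alpha S(m)$. The same holds for $y$, proving (2).

As $S$ exchanges $L$ and $U$, induction on $\alpha$ gives $L=U$. By (1) and Lemma 1, $L$ is a supported model. Let $N\neq L$ be a model, and let $\alpha$ be least with $L\neq_\alpha N$. From $A_{T_P}(N,N)=T_P(N)\le N$ we get $S(N)\le N$. By (2), $L=S(L)=_\alpha S(N)$. So $S(N)\equiv_\alpha N$, and (V2) gives $L\sqsubseteq_\alpha N$. Thus $L\sqsubseteq N$. The relation $\sqsubseteq$ is antisymmetric by (V1).

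For the converse, let $g\in D_{\pi\to\pi'}$, and first let $a\le b$ and $a\equiv_\alpha b$. The program $\{\mathsf p\leftarrow\underline a,\ \mathsf q\leftarrow\underline g\,\mathsf p\}$ has the single supported model $(a,ga)$, and $(b,gb)$ is a model. Hence

$$(a,ga)\sqsubseteq(b,gb). \tag{3}$$

For $\beta<\alpha$ consider

$$\mathsf r\leftarrow\underline{F_\beta},\qquad \mathsf q\leftarrow\underline g\,\big(\underline a\vee(\underline b\wedge\lambda\bar X.{\sim}\mathsf r)\big).$$

Wherever $a$ and $b$ differ, both lie in $[F_{\beta+1},T_{\beta+1}]$. So the argument of $g$ is $b$ when $\mathsf r$ is $F_\beta$, and $a$ when $\mathsf r$ is $T_\beta$. As before,

$$(F_\beta,gb)\sqsubseteq(T_\beta,ga). \tag{4}$$

By (3), (4), (V2) and induction, $ga=_\beta gb$ for all $\beta<\alpha$. Then (3) and (V2) give $ga\sqsubseteq_\alpha gb$.

For arbitrary $a\sqsubseteq_\alpha b$, put $m=a\wedge b$. Then $m\equiv_{\alpha+1}a$ and $m\equiv_\alpha b$. The case just treated gives $ga=_\alpha gm\sqsubseteq_\alpha gb$. ∎

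**Proof of Lemma 5.** Over two disjoint copies of $\Sigma$, take programs with the internal operators $(x,y)\mapsto(a,g(x))$ and $(x,y)\mapsto(g(y),a)$. Their only supported models are $(a,b)$ and $(b,a)$ respectively. Each is a model of the other program. Antisymmetry gives $a=b$. ∎

**Proof of Lemma 6.** Write $A,S,L,U$ for the objects associated with $T_P$. View the internal operators on $\mathcal I_\Sigma$ as families indexed by $\mathcal I_\Sigma$. They include the constant families and are closed under joins, meets and composition with $T_P$. By Lemma 2 they are closed under composition with $S$. They include the identity, so $S$ is internal, and Lemma 5 gives $L=U$. In particular $T_P(U)=U$.

Let $P'$ have the clauses $\mathsf p\leftarrow E_{\mathsf p}\wedge\underline{U(\mathsf p)}$, and let $x=M_{P'}$. Then $x=T_P(x)\wedge U\le U$. We have both

$$A(x,U)\le A(x,x)=T_P(x)\qquad\text{and}\qquad A(x,U)\le A(U,U)=U.$$

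So $A(x,U)\le x$, and $U=S(U)\le x$. Thus $M_{P'}=U$ is a model of $P$. Since $M_P$ is a model of $P'$, antisymmetry gives $M_P=U$. ∎

**Proof of Lemma 7.** Put $(f_0,t_0)=(\bot,\top)$ and $(f_{\alpha+1},t_{\alpha+1})=({\sim}t_\alpha,{\sim}f_\alpha)$. At limits take the join of the earlier $f$'s and the meet of the earlier $t$'s. The intervals $[f_\alpha,t_\alpha]$ are nonempty, decrease, and contain every fixed point of $\sim$. They stabilize at some stage $\delta$, where $\sim$ exchanges the endpoints. By Lemma 5, $f_\delta=t_\delta=:z$.

For a limit $\kappa>\delta$, put $h(F_\alpha)=f_\alpha$, $h(T_\alpha)=t_\alpha$ and $h(0)=z$. This map is monotone and preserves the bounds and negation. A nonempty subset of $V$ without a greatest element consists of false values. Its join is $0$ or some $F_\lambda$ with $\lambda$ a limit, and $h$ preserves it by construction. Meets are dual. ∎

## Appendix C. Proof of Lemma 8

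We use a Kripke logical relation (Plotkin 1980) indexed by the stages of a computation, as in step-indexing (Appel and McAllester 2001). Define elements of $W^G$ by

$$l_\xi=\bigvee_{\eta<\xi}B(l_\eta,u_\eta),\qquad u_\xi=S_B(l_\xi).$$

The $l_\xi$ increase and the $u_\xi$ decrease. Therefore

$$l_\xi\le B(l_\xi,u_\xi),\qquad u_\xi=B(u_\xi,l_\xi). \tag{5}$$

By (1) and induction, $l_\xi\le L_B\le U_B\le u_\xi$. Once the sequence is stationary, $B(l_\xi,u_\xi)\le l_\xi$, so $S_B(S_B(l_\xi))\le l_\xi$. Hence $(l_\xi,u_\xi)=(L_B,U_B)$ for large $\xi$.

The definition of $B$ and (5) give the following.

**(N)** Let $N\in G$ be a node with children $N_k$, and let $l_\xi(N_k)\le w_k\le u_\xi(N_k)$ for all $k$. Then the operation of $N$, applied to $(w_k)$, gives a value between $B(l_\xi,u_\xi)(N)$ and $u_\xi(N)$.

For a closed simple expression $C$ of type $\rho$ and $d\in D_\rho$, define $C\lhd_\xi d$ by induction on $\rho$. At type $\iota$ it means $C=d$. At type $\rho_1\to\dots\to\rho_k\to o$ it means that

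$$l_\zeta(C\bar E)\le d\,\bar c\le u_\zeta(C\bar E)\qquad\text{for all }\zeta\le\xi\text{ and all }\bar E\lhd_\zeta\bar c. \tag{6}$$

Clearly $\lhd_\xi$ implies $\lhd_\zeta$ for $\zeta\le\xi$. It follows that $C\lhd_\xi d$ and $E\lhd_\xi c$ imply $CE\lhd_\xi d\,c$.

**Lemma 9.** Let $E$ be simple. Suppose that $X\theta\lhd_\xi s(X)$ for each free variable $X$ of $E$, and $\mathsf p\lhd_\xi I(\mathsf p)$ for each predicate constant occurring in $E$. Then $E\theta\lhd_\xi[\![E]\!]_s(I)$.

**Proof.** We use structural induction on $E$, for all $\xi$ at once. Individual terms, variables, predicate constants and applications are immediate.

By (5), the value of a leaf lies between its bounds at every stage. This covers $\mathsf{true}$, $\mathsf{false}$, equations and parameters. In particular $\underline d\lhd_\xi d$ for every $d$ of order at most $1$.

For an abstraction, take arguments related at $\zeta\le\xi$. Extend $\theta$ and $s$ by the first argument, and apply the induction hypothesis at $\zeta$ to the body.

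For a connective or quantifier, applying $E\theta$ to arguments related at $\zeta$ gives a node. The induction hypothesis bounds the values corresponding to its children, using $\underline d\lhd_\zeta d$ in the case of a quantifier. Now apply (N) and (5). ∎

**Lemma 10.** Let $(C_i)$ be a family of closed simple expressions of types $\pi_i$, each related by $\lhd_\xi$ to some element of $D_{\pi_i}$. Let $O$ be an operator on $\prod_iD_{\pi_i}$, and put

$$J_\zeta=\{x: C_i\lhd_\zeta x_i\text{ for all }i\}.$$

Suppose that for all $\zeta\le\xi$, all $x\in J_\zeta$, all $i$ and all $\bar E\lhd_\zeta\bar c$,

$$B(l_\zeta,u_\zeta)(C_i\bar E)\le O(x)_i\,\bar c\le u_\zeta(C_i\bar E). \tag{7}$$

Then $[L_O,U_O]\subseteq J_\xi$.

**Proof.** Meets and joins are pointwise. So there is a least tuple $a_\zeta$ satisfying the lower inequalities in the definition of $J_\zeta$, and a greatest tuple $b_\zeta$ satisfying the upper ones. Then $J_\zeta=[a_\zeta,b_\zeta]$, and this interval is nonempty by assumption.

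If $x\in J_\zeta$, then (7), applied at every stage up to $\zeta$, shows that $O(x)\le b_\zeta$.

Next let $m=\bigvee_{\eta<\zeta}\bigwedge O(J_\eta)$. For $\zeta'\le\zeta$ and $\bar E\lhd_{\zeta'}\bar c$, (7) gives

$$l_{\zeta'}(C_i\bar E)=\bigvee_{\eta<\zeta'}B(l_\eta,u_\eta)(C_i\bar E)\le m_i\,\bar c .$$

Hence $a_\zeta\le m$, and Lemma 3 applies. ∎

It remains to show that the nonemptiness assumption always holds.

**Lemma 11.** For every closed simple expression $C$ of predicate type, the frame contains an element $d$ with $C\lhd_\xi d$ for all $\xi$.

**Proof.** We use induction on the order $n$ of the type of $C$. For $n=1$, take $d\,\bar c=L_B(C\bar c)$. This function is in the frame because the domains of order $1$ are full.

Let $n\ge2$, and let $\bar X$ be fresh variables such that $C\bar X$ has type $o$. These variables will never be bound in the expressions that we unfold. The system constructed below is, in essence, the $\lambda$-lifted Böhm tree of $C\bar X$.

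*Step 1: unknowns of lower order.* Let $\mathcal E$ consist of the simple expressions whose type has order at most $n-1$ and whose free variables other than $\bar X$ have order at most $n-2$. It contains $C\bar X$.

For compound $E\in\mathcal E$, let $\bar Y_E$ list its free variables other than $\bar X$. Introduce a new variable $Q_E$ of the type of $\lambda\bar Y_E.E$. This type has order at most $n-1$. Define $E^*$ for $E\in\mathcal E$ by recursion on normal forms:

- $E^*=E$ if $E$ is an individual term, $\mathsf{true}$, $\mathsf{false}$ or an equation;
- $(\lambda Z.E)^*=\lambda Z.E^*$;
- $(H\,E_1\cdots E_m)^*=H\,E_1^*\cdots E_m^*$ if $H$ is a predicate variable or a parameter;
- $E^*=Q_E\,\bar Y_E$ if $E$ is compound.

The recursion stays in $\mathcal E$. In the second case $Z$ has order at most $n-2$. In the third, $H$ has order at most $n-1$ and its arguments have smaller order. Each $E^*$ is a finite simple expression without predicate constants.

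*Step 2: the system.* Let $K$ be the product of the domains of all the $Q_E$. For each tuple $\bar e$ of values for $\bar X$, we define an operator $O_{\bar e}$ on $K$.

Given a compound $E\in\mathcal E$, choose fresh variables $\bar Z$ such that $N=E\bar Z$ is a node. These variables have order at most $n-2$, so the children $N_k$ of $N$ belong to $\mathcal E$. Define $O_{\bar e}(x)_E\,\bar c$ to be the operation of $N$ applied to the values $[\![N_k^*]\!]_s$, where

$$s(\bar X)=\bar e,\qquad s(\bar Y_E,\bar Z)=\bar c,\qquad s(Q_{E'})=x_{E'}\ \text{ for all }E'.$$

If $\bar e\mapsto x(\bar e)$ is internal, then so is $\bar e\mapsto O_{\bar e}(x(\bar e))$. To see this, replace each $Q_{E'}$ in $N_k^*$ by a name for the corresponding component of $x$, applied to $\bar X$. Abstract over $\bar X,\bar Y_E,\bar Z$. The resulting values are in the frame, and the frame is closed under the operation of $N$ taken pointwise. Constant families show, in particular, that $O_{\bar e}$ maps $K$ to $K$.

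By Lemma 2, the map $\bar e\mapsto L_{O_{\bar e}}$ is internal. Let $d\,\bar e$ be the value of $(C\bar X)^*$ when $\bar X$ has value $\bar e$ and the $Q_E$ have the values given by $L_{O_{\bar e}}$. The same replacement shows that $d$ belongs to the frame.

*Step 3: verification.* Fix $\xi$ and closed expressions $\bar A\lhd_\xi\bar e$. Put

$$C_E=(\lambda\bar Y_E.E)[\bar A/\bar X].$$

These are closed simple expressions whose types have order at most $n-1$. By the induction hypothesis, each is related by $\lhd_\xi$ to some element of the frame.

We check (7) for the family $(C_E)$ and the operator $O_{\bar e}$. Let $\zeta\le\xi$, $x\in J_\zeta$ and $\bar E\lhd_\zeta\bar c$. With $N$ and $s$ as in Step 2, let $\theta$ send $\bar X$ to $\bar A$, the tuple $(\bar Y_E,\bar Z)$ to $\bar E$, and each $Q_{E'}$ to $C_{E'}$.

Then $C_E\bar E=N\theta$. This node has the same operation as $N$, and its children are $N_k\theta=N_k^*\theta$, up to $\beta$-conversion. Lemma 9 gives $N_k\theta\lhd_\zeta[\![N_k^*]\!]_s$. Now (N) yields (7).

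By Lemma 10, $C_E\lhd_\xi(L_{O_{\bar e}})_E$ for all $E$. Applying Lemma 9 to $(C\bar X)^*$ gives $C\bar A\lhd_\xi d\,\bar e$. Since $\xi$, $\bar A$ and $\bar e$ were arbitrary, (6) holds for $C$ and $d$ at every stage. ∎

**Proof of Lemma 8.** Apply Lemma 10 to the predicate constants and the operator $T_P$. Lemma 11 supplies the nonemptiness assumption. If $x\in J_\zeta$, then $E_{\mathsf p}\lhd_\zeta T_P(x)(\mathsf p)$ by Lemma 9. Since $E_{\mathsf p}\bar E$ is the only child of $\mathsf p\bar E$, (N) gives (7).

Thus $\mathsf p\lhd_\xi I(\mathsf p)$ for every $I\in[L_{T_P},U_{T_P}]$ and every $\xi$. By Lemma 9, $l_\xi(E)\le[\![E]\!](I)\le u_\xi(E)$ for $E\in G$. Take $\xi$ large. ∎

## Appendix D. Proofs of Theorems 1, 2 and 3 and Corollary 1

Let $B^V$ and $B^W$ be the ground approximators of $P$ over the two logics.

**Lemma 12.** Let $R\subseteq V\times W$ be closed under negation and arbitrary joins and meets. Let $P$ and a query $E$ have no parameters, and only quantified variables of order at most $1$. Suppose that they are definitional, or that $R$ projects onto both $V$ and $W$. Then $L_{B^V}(E)\mathrel RL_{B^W}(E)$ and $U_{B^V}(E)\mathrel RU_{B^W}(E)$.

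**Proof.** Call two closed expressions of type $o$ *matched* if they arise from one simple expression without parameters, by replacing its free variables of order $1$ with names of pointwise $R$-related predicates. In the definitional case, use only the pairs $(E',E')$ with $E'$ a definitional query.

Matched leaves have $R$-related values. Matched nodes have the same operation, and their children can be listed in matched pairs so that every child occurs. For a predicate quantifier, this uses the assumption on projections.

Hence the pairs of valuations that are $R$-related on all matched pairs are closed under $(B^V,B^W)$. They are also closed under arbitrary joins. Apply Lemma 2. ∎

**Proof of Theorem 1.** We first treat $V$. If $y\equiv_\alpha y'$ and $x=_\alpha x'$, then $B^V(x,y)=_\alpha B^V(x',y')$ by (V1) and (V3). Iterating from the least element gives $S_{B^V}(y)=_\alpha S_{B^V}(y')$. Since $S_{B^V}$ exchanges $L_{B^V}$ and $U_{B^V}$, induction on $\alpha$ shows that they are equal.

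Let $v$ be their common value at $E$. By Proposition 4 and Lemmas 6 and 8, $v=[\![E]\!](M^V_P)$. By Lemmas 6 and 8 for the given semantics, it suffices to show that

$$L_{B^W}(E)=U_{B^W}(E)=h(v).$$

In case 1, apply Lemma 12 to the graph of $h$.

In case 2, write $w\trianglelefteq w'$ if $w$ lies between $z$ and $w'$, that is, if $w'\wedge z\le w\le w'\vee z$. This relation is antisymmetric. It is preserved by the antitone map $\sim$, which fixes $z$. It is closed under arbitrary joins and meets, by the infinite distributive laws of a complete chain. Put

$$R_1=\{(x,w):w\trianglelefteq h(x)\},\qquad R_2=\{(x,w):h(x)\trianglelefteq w\}.$$

Both relations have the closure properties required in Lemma 12, and both contain the graph of $h$. Every $w\in W$ is $R_1$-related to $F_0$ or $T_0$, and $R_2$-related to $0$. So both project onto $V$ and $W$. Lemma 12 and the antisymmetry of $\trianglelefteq$ finish the proof. ∎

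**Proof of Theorem 2.** Let the chains be $W$ and $W'$, with undefined values $z$ and $z'$. Put $w\mathrel{R_o}w'$ unless one of $w,w'$ is true and the other is false.

If a join in a chain is true, one of its terms is true. The corresponding term on the other side is not false, so neither is the other join. Thus $R_o$ is closed under arbitrary joins, and dually under meets. It is closed under negation, because ${\sim}w$ can be true only if $w$ is false, and false only if $w$ is true.

Let $R_\iota$ be equality, and relate two functions if they send related arguments to related results. Each $R_\pi$ is closed under arbitrary joins and meets. An everywhere undefined predicate is related to every predicate of its type in the other frame. Hence each $R_\rho$ projects onto both domains.

By structural induction, every expression without parameters takes related values under related states and interpretations. For a quantifier, index both joins by the pairs in $R_\rho$. In particular, the two operators $T_P$ preserve the relation. By Lemmas 2 and 6, the two minimum models are related. So are the two values of the query. ∎

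**Proof of Theorem 3.** Suppose that $e\,\hat w\,\widehat{{\sim}w}\le z$. The map

$$g(x)=z\vee\big(w\wedge e\,\hat x\,\widehat{{\sim}x}\big)$$

is an internal operator on $W$. It satisfies $g(z)=w$ and $g(w)=z$. Since $z<w$, this contradicts Lemma 5. ∎

**Proof of Corollary 1.** The nodes `s(id)` and `id(s(id))` are each other's only child, with the identity operation. So every $S_B(y)$ gives them the value $\bot$, and Lemmas 6 and 8 apply. The CER value of `s(nn)` equals its own double negation, and is therefore $0$. Theorem 1 gives this atom the value $z$. ∎
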